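# Covert Entanglement Generation over Bosonic Channels: Exact Capacity with Separable Operations and a Constant Gap with LOCC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert entanglement generation over the lossy thermal-noise bosonic channel when the parties may also use non-entangling operations that the warden does not observe. With separable operations, we determine the constant of the square root law exactly. It is the usual covertness constant times a binary relative entropy, and reaching it requires no pre-shared secret. This number of ebits per photon was previously known to be attainable only with the larger class of operations that preserve positivity of the partial transpose. With local operations and two-way classical communication (LOCC), we give a protocol that comes within three ebits per received signal photon of the same limit, for every transmissivity and noise level. The limit is strictly below the covert classical capacity, so a recently claimed equality of the two capacities cannot hold. The exact LOCC and unassisted capacities remain open.

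## I. Introduction

A covert transmission must look, to a warden, like the noise that is present when nobody transmits. This leads to the *square root law* (SRL): only on the order of $\sqrt n$ bits can be hidden in $n$ channel uses [2]. Consider a bosonic channel with transmissivity $\eta$ and $\bar n_{\rm B}$ thermal photons per environment mode. Its SRL constant for classical data is $c_{\rm cov}c_{\rm rel}$ [3], [4], where

$$
c_{\rm cov}=\frac{\sqrt{2\eta\bar n_{\rm B}(1+\eta\bar n_{\rm B})}}{1-\eta},\qquad 
c_{\rm rel}=\eta\ln\Big(1+\frac1{(1-\eta)\bar n_{\rm B}}\Big).
$$

The first factor counts the photons that can be hidden. The second is the information that each photon carries. Anderson *et al.* [1] asked for the corresponding single-letter constant for entanglement, and for simple schemes that approach it. We address both questions for assisted protocols.

### A. Motivation

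Without feedback, a channel that loses half of its light generates no entanglement. Most links lose more than this, so entanglement is normally distilled with the help of two-way classical messages.

LOCC is hard to analyze, and it is customarily replaced by a larger class. The closest standard relaxation is the class SEP of *separable operations*, whose Kraus operators are products of local operators [14]. A further relaxation is the class PPT of operations that completely preserve positivity of the partial transpose [15]. Thus

$$
{\rm LOCC}\subset{\rm SEP}\subset{\rm PPT}.
$$

Not every separable operation can be carried out by distant parties. However, an exact SEP capacity shows how far any converse can go if it uses only the product form of local operations.

### B. Prior Work and Research Gap

Covert entanglement generation over finite-dimensional channels is treated in [5]. For the bosonic channel, [1, Thm. 2] states that the unassisted constant equals $c_{\rm cov}c_{\rm rel}$. This is incorrect (see Remark 2).

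Without covertness, the PLOB bound [6] limits the two-way capacity. The energy-constrained capacity of the pure-loss channel was found in [7], [8]. For thermal noise, Pirandola [9] proved an energy-constrained converse. Barber and Pirandola [10] attained that bound at every energy with PPT operations. Ortolano and Pirandola [11] determined the unconstrained capacity under all separability-preserving operations.

We know of no result that attains these noisy bounds with separable operations. The LOCC protocols of [12], [13] leave a gap to them, and we know of no bound on this gap per photon that is uniform in the channel parameters.

### C. Our Contributions

Let

$$
G=1+(1-\eta)\bar n_{\rm B},\qquad \tau=\frac{\eta}{G},\qquad q=\frac{G-1}{G},
$$

and define

$$
c_{\rm ent}=\begin{cases}\displaystyle d(\tau\|q)=\tau\ln\frac\tau q+(1-\tau)\ln\frac{1-\tau}{1-q},&\tau>q,\\[2mm] 0,&\tau\le q.\end{cases}\tag{1}
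$$

Assuming that the warden does not observe the assisting operations, we prove the following.

1. The SEP-assisted covert capacity is exactly $c_{\rm cov}c_{\rm ent}$ (Theorem 1). To our knowledge, this is the first exact SEP-assisted capacity of a bosonic channel with thermal noise.
2. LOCC achieves at least $c_{\rm cov}(c_{\rm ent}-3\tau\ln2)$ (Theorem 2). Since $\tau\le\eta$, the loss is at most three ebits per signal photon that reaches the receiver. This bound is informative when $\tau/q$ is large, as it is at low noise.

The number $c_{\rm ent}$ is the slope at zero energy of the bound in [9], [10]. The converse and the PPT value are therefore essentially due to those works, and we include a short direct proof of the converse only for completeness. The new results are the two achievability statements.

The separable protocol rests on one observation. When a single photon is spread over many modes, a test for its arrival can be measured locally with vanishing error. We combine this test with a separable map that guesses which photons arrived. The test is what makes the combined map trace preserving.

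Section II states the model. Section III proves the exact capacity, and Section IV treats LOCC. Section V gives numerical values, and Section VI concludes. The appendices prove the lemmas.

## II. Preliminaries

### A. Notation

Entanglement and relative entropy are measured in nats unless stated otherwise, so one ebit is $\ln 2$ nats. We write $\theta_x$ for the thermal state with mean photon number $x$. Its entropy is $g(x)=(1+x)\ln(1+x)-x\ln x$, and $g_2=g/\ln2$. On $\mathbb C^M\otimes\mathbb C^M$, $\Phi_M$ is the maximally entangled state and $\pi_M=I/M^2$.

A bipartite operator is *separable* if it is a sum or integral of tensor products of positive operators. A completely positive map is *separable* if it is a sum or integral of maps $\rho\mapsto(A\otimes B)\rho(A\otimes B)^\dagger$.

Sums, tensor products and compositions of separable maps are separable. If $Z$ is a separable operator, then $\rho\mapsto\operatorname{tr}(Z\rho)$ and $\rho\mapsto\operatorname{tr}(Z\rho)\pi_M$ are separable maps.

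The class SEP consists of the *trace-preserving* separable maps. The class PPT consists of the channels that send PPT states to PPT states, also when tensored with the identity on local reference systems.

### B. Channel and System Model

Fix $0<\eta<1$ and $\bar n_{\rm B}>0$. As in [1], a beam splitter of transmissivity $\eta$ mixes Alice's mode $A$ with a fresh mode in the state $\theta_{\bar n_{\rm B}}$. Bob receives one output $B$, and the warden Willie receives the other output $W$.

The channel from Alice to Bob factors as

$$
\mathcal E=\mathcal A_q\circ\mathcal L_\tau .
$$

Here $\mathcal L_\tau$ is pure loss with transmissivity $\tau$, and $\mathcal A_q$ is the quantum-limited amplifier with gain $G=1/(1-q)$. The channel $\mathcal A_q\circ\mathcal L_q$ is a heterodyne measurement followed by the preparation of a coherent state. Hence $\mathcal E$ breaks entanglement when $\tau\le q$.

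Let $\mathcal O$ be LOCC, SEP or PPT. An *$\mathcal O$-assisted protocol* starts from a separable state, which may contain a classical secret of any length. It uses the channel $n$ times and applies an operation from $\mathcal O$ before each use and after the last. Local memories are unrestricted.

Willie holds $W^n$ and sees nothing of the assisting operations. For LOCC this models, for example, a classical link that is always active and is encrypted with the shared secret.

### C. Covertness

Put $w=\eta\bar n_{\rm B}$. When Alice is quiet, Willie's state is $\theta_w^{\otimes n}$. A protocol is *$\delta$-covert* if

$$
D(\rho_{W^n}\|\theta_w^{\otimes n})\le\delta .
$$

The function $\gamma(x)=D(\theta_{w+x}\|\theta_w)$ increases from $0$ to $\infty$, and $\gamma(x)\sim x^2/[2w(1+w)]$ as $x\to0$. Define $\bar n_{\rm s}$ by $n\gamma((1-\eta)\bar n_{\rm s})=\delta$. Then

$$
n\bar n_{\rm s}=(1+o(1))\,c_{\rm cov}\sqrt{n\delta}.\tag{2}
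$$

### D. Reliability

A protocol is *$(M,\epsilon)$-reliable* if its final state $\zeta$ satisfies $\operatorname{tr}(\Phi_M\zeta)\ge1-\epsilon$. We write $E_{\mathcal O}(\rho)$ for the rate at which operations in $\mathcal O$ distill entanglement from many copies of $\rho$, with vanishing error.

## III. Fundamental Limits with Separable Assistance

**Definition 1** (Covert entanglement-generation capacity). A rate $R$ is *achievable* if, for all $\epsilon,\delta>0$ and all large $n$, there is a $\delta$-covert, $(M,\epsilon)$-reliable $\mathcal O$-assisted protocol with $\ln M\ge R\sqrt{n\delta}$. The capacity $L_{\mathcal O}$ is the supremum of the achievable rates.

**Theorem 1.** *In the model of Section II, for all $0<\eta<1$ and $\bar n_{\rm B}>0$,*

$$
L_{\rm SEP}=L_{\rm PPT}=c_{\rm cov}\,c_{\rm ent}.
$$

*The capacity is achieved with no pre-shared secret and with all assistance deferred until after the last transmission.*

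*Proof.* **Achievability.** Assume $\tau>q$, since otherwise there is nothing to achieve.

**Construction and covertness.** Alice prepares $n$ two-mode squeezed vacuum states with $\bar n_{\rm s}$ photons per arm and sends one arm of each. Willie's state is exactly $\theta_{w+(1-\eta)\bar n_{\rm s}}^{\otimes n}$, so the protocol is $\delta$-covert. Later operations by Alice and Bob do not change this state.

Alice divides the modes into *frames* of $K$ modes, where $K$ does not depend on $n$. She measures the total photon number of her retained arms in each frame and tells Bob where the result is one. Each frame gives this result with probability $K\bar n_{\rm s}/(1+\bar n_{\rm s})^{K+1}$. There are thus $(1+o(1))n\bar n_{\rm s}$ such frames with probability tending to one.

In each of them, the channel input was $K^{-1/2}\sum_j|j\rangle\otimes a_j^\dagger|0\rangle$. Loss keeps the photon with probability $\tau$. The amplifier satisfies $\mathcal A_q(a^\dagger X)=\sqrt{1-q}\,b^\dagger\mathcal A_q(X)$, and it maps the vacuum to $\theta=(1-q)q^{\hat n}$. Each selected frame is therefore in the state

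$$
\rho_K=\tau\,\omega_K+(1-\tau)\,\frac IK\otimes\theta^{\otimes K},\qquad
\omega_K=\frac{1-q}{K}\sum_{j,l=1}^K|j\rangle\langle l|\otimes b_j^\dagger\theta^{\otimes K}b_l .\tag{3}
$$

By (2), for each of the three classes and every $K$,

$$
L_{\mathcal O}\ge c_{\rm cov}\,E_{\mathcal O}(\rho_K).\tag{4}
$$

It remains to show that $\sup_KE_{\rm SEP}(\rho_K)\ge d(\tau\|q)$. Fix $q<q'<\tau'<\tau$. We need two lemmas. The first supplies the arrival test.

**Lemma 1.** *For each $K\ge2$, Bob can locally map $\rho_K$ to a finite-dimensional state $\rho_K'$, on whose space there is a projector $P$ with the following properties.*

- *(a) $\operatorname{tr}_AP\le q'I$.*
- *(b) The operators $F_1=P+\frac1K(I-P)$ and $F_0=(1-\frac1K)(I-P)$, which sum to $I$, are separable.*
- *(c) The probability $p_K=\operatorname{tr}(P\rho_K')$ satisfies $\liminf_{K\to\infty}p_K\ge\tau$.*

The second lemma converts a test with a small partial trace into entanglement.

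**Lemma 2.** *Let $X\ge0$ be a finite-dimensional bipartite operator with $\operatorname{tr}_AX\le\kappa I$. For every $M$, the map*

$$
\rho\longmapsto\operatorname{tr}(X\rho)\,\Phi_M+\kappa M\operatorname{tr}(\rho)\,\pi_M
$$

*is separable.*

The proofs are in Appendices I and II. The map in Lemma 2 need not preserve trace, and we now build a channel from it.

**Guessing the arrivals.** Take $k$ frames, and put

$$
\lambda=\frac{q'(1-\tau')}{\tau'(1-q')}\in(0,1),\qquad 
\mathcal Z=\{z\in\{0,1\}^k:|z|\ge\tau'k\},
$$

where $|z|$ is the Hamming weight. For $z\in\mathcal Z$ and $S\subseteq\{i:z_i=1\}$, define a separable map $\mathcal M_{z,S}$ as follows.

- To the frames in $S$, jointly, apply Lemma 2 with $X=P^{\otimes S}$ and $\kappa=q'^{\,|S|}$.
- To each frame $i\notin S$, apply the functional $\operatorname{tr}(F_{z_i}\,\cdot\,)$.

Sum these maps with weights $(1-\lambda)^{|S|}\lambda^{|z|-|S|}$. The result is the separable map

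$$
\mathcal M(\rho)=\operatorname{tr}(T\rho)\,\Phi_M+M\operatorname{tr}(Y\rho)\,\pi_M,\qquad
T=\sum_{z\in\mathcal Z}\bigotimes_{i=1}^kT_{z_i},\quad Y=\sum_{z\in\mathcal Z}\bigotimes_{i=1}^kY_{z_i},
$$

where

$$
T_0=Y_0=F_0,\qquad T_1=\lambda F_1+(1-\lambda)P,\qquad Y_1=\lambda F_1+(1-\lambda)q'I .
$$

**Completion to a channel.** For $y\in\{0,1\}^k$ let $F_y=\bigotimes_iF_{y_i}$. These operators are separable and sum to $I$. Write $X\preceq X'$ if $X'-X$ is a nonnegative combination of the $F_y$. In that case $X'-X$ is separable.

Both $Y_0$ and $Y_1$ are nonnegative combinations of $F_0$ and $F_1$. Also, $\lambda^{\tau'k-|z|}\ge1$ on $\mathcal Z$. Hence

$$
Y\preceq\sum_{z\in\{0,1\}^k}\lambda^{\tau'k-|z|}\bigotimes_iY_{z_i}
=\lambda^{\tau'k}\big(Y_0+Y_1/\lambda\big)^{\otimes k}.
$$

Since $F_0+F_1=I$, we have

$$
Y_0+Y_1/\lambda=\Big(1-q'+\frac{q'}{\lambda}\Big)I=\frac{1-q'}{1-\tau'}\,I .
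$$

Therefore

$$
Y\preceq e^{-k\,d(\tau'\|q')}\,I.\tag{5}
$$

Next, $P=F_1-F_0/(K-1)$, so $T_1=F_1-\beta F_0$ with $\beta=(1-\lambda)/(K-1)$. The coefficient of $F_y$ in $T$ is the sum of $(-\beta)^{|z|-|y|}$ over those $z\in\mathcal Z$ with $z\ge y$ entrywise. This is at most $(1+\beta)^k$, which gives

$$
T\preceq(1-1/K)^{-k}\,I.\tag{6}
$$

For large $k$, choose

$$
M=\big\lfloor e^{k\,d(\tau'\|q')}/k\big\rfloor,\qquad c^{-1}=(1-1/K)^{-k}+1/k .
$$

By (5) and (6), the operator $I-c(T+MY)$ is separable. It follows that

$$
\Lambda(\rho)=c\,\mathcal M(\rho)+\operatorname{tr}\big[(I-c(T+MY))\rho\big]\,\pi_M
$$

is separable and trace preserving. Its output on a state $\rho$ is $f\Phi_M+(1-f)\pi_M$, with $f=c\operatorname{tr}(T\rho)$.

**Reliability and rate.** We have $T_1\ge P$ and $T_0=(1-1/K)(I-P)$. On the input $\rho_K'^{\,\otimes k}$, therefore,

$$
f\ge c\,(1-1/K)^k\,\Pr\big[{\rm Binomial}(k,p_K)\ge\tau'k\big].
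$$

Set $K=k^2$ and let $k\to\infty$. Lemma 1(c) and the law of large numbers give $f\to1$.

For fixed $k$, apply $\Lambda$ to many blocks of $k$ frames and then apply the hashing protocol [16]. The composition is in SEP. Each output has maximally mixed marginals and entropy at most $\ln2+2(1-f)\ln M$. Hence

$$
E_{\rm SEP}(\rho_{k^2})\ge\frac{(2f-1)\ln M-\ln2}{k}\longrightarrow d(\tau'\|q').
$$

Letting $\tau'\uparrow\tau$ and $q'\downarrow q$, and using (4), gives $L_{\rm SEP}\ge c_{\rm cov}c_{\rm ent}$.

**Converse.** Let $N_{\rm tot}$ be the total mean photon number that Alice sends, and put $x=(1-\eta)N_{\rm tot}/n$. Willie's total photon count has mean $n(w+x)$. Data processing and the variational formula for relative entropy give

$$
\delta\ge n\sup_{s\ge0}\big[s(w+x)+\ln(1+w-we^s)\big]=n\gamma(x),
$$

where $s$ ranges over values for which the logarithm is defined. Thus $N_{\rm tot}\le n\bar n_{\rm s}$, as in [3]. The next lemma, proved in Appendix III, bounds the entanglement per photon.

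**Lemma 3.** *Every $(M,\epsilon)$-reliable PPT-assisted protocol satisfies*

$$
(1-\epsilon)\ln M\le c_{\rm ent}N_{\rm tot}+\ln2 .
$$

With (2) and $\epsilon\to0$, this yields $L_{\rm PPT}\le c_{\rm cov}c_{\rm ent}$. Since $L_{\rm SEP}\le L_{\rm PPT}$, the proof is complete. ∎

*Remark 1.* Counting successful tests and preparing an isotropic state goes back to Rains [15], and [10] uses a threshold test in the same way. There one needs only to bound a partial transpose. Here we need a product decomposition of the whole channel, including its failure branch. Lemma 1(b) provides it, and this is where long frames, and hence low brightness, are used.

*Remark 2.* We have $c_{\rm rel}=\eta\ln(1/q)$. For $\tau>q$,

$$
c_{\rm ent}\le\tau\ln(\tau/q)<c_{\rm rel},
$$

and for $\tau\le q$ we have $c_{\rm ent}=0<c_{\rm rel}$. Unassisted protocols with a shared secret belong to our model, so the rate claimed in [1, Thm. 2] is not achievable for any parameters. The argument there superposes the key values inside the quantum codewords. Its decoder, however, is reliable only when Bob knows those values, and a classical secret cannot supply them coherently.

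## IV. Towards Practical Protocols: LOCC

The channel $\Lambda$ is not given as an LOCC protocol. We now show that LOCC on the same frames loses only a constant per received photon.

**Theorem 2.** *In the model of Section II, for all $0<\eta<1$ and $\bar n_{\rm B}>0$,*

$$
c_{\rm cov}\,(c_{\rm ent}-3\tau\ln2)\le L_{\rm LOCC}\le c_{\rm cov}\,c_{\rm ent}.
$$

*Moreover, $L_{\rm LOCC}>0$ if and only if $\tau>q$.*

The positivity threshold is the one found without covertness in [12]. The proof uses the following lemma, which is proved in Appendix IV. It applies breeding [17] one qubit at a time, in the spirit of [19], [20].

**Lemma 4.** *Let $s\ge1$ and $0\le y<2$. From the state $(\Phi_{2^s}+y\pi_{2^s})/(1+y)$, LOCC distills entanglement at a positive rate, and at least*

$$
\frac{s-g_2(y)-\tfrac43y}{1+y}
$$

*ebits per copy.*

*Proof of Theorem 2.* The upper bound follows from Theorem 1. Assume $\tau>q$, and put $\kappa=(1-\tau)/(1-q)<1$.

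Projecting Bob's part of $\rho_{2^s}$ onto one photon leaves the unnormalized state

$$
\tau(1-q)\,v_s\,\big(\Phi_{2^s}+y_s\pi_{2^s}\big),\qquad v_s=(1-q)^{2^s},\quad y_s=\kappa\,2^sq/\tau .\tag{7}
$$

Since $y_1<2$, Lemma 4 and (4) show that $L_{\rm LOCC}>0$.

For the lower bound we count in ebits, and write $U=c_{\rm ent}/\ln2$. If $\tau/q\le8$, then $U\le\tau\log_2(\tau/q)\le3\tau$ and the bound is trivial. Assume therefore that $\tau/q>8$, so that $q<1/8$. Choose the integer $s_0$ for which

$$
x=2^{s_0}q/\tau\in(\tfrac12,1],
$$

and use frames of $2^{s_0}$ modes.

**Construction.** Alice's register consists of $s_0$ qubits. At level $s$, her $s$ unmeasured qubits label a window of $2^s$ modes. Starting at $s=s_0$, Bob measures the total photon number in the window, and the parties act on the result.

- If it is zero, they discard the frame.
- If it is one, they keep the frame for distillation by Lemma 4.
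- If it is larger, Alice measures her leading qubit and announces it. This selects one half of the window, and they continue at level $s-1$.

Frames that reach level zero are discarded.

**Rate.** By (3), given Alice's announcements, her remaining qubits and the window are in the state $\rho_{2^s}$. The modes outside the window are independent and thermal. All of the measurements commute.

A frame is kept at level $s<s_0$ exactly when the window holds one photon and the other half of the previous window is not empty. The resulting unnormalized state is (7) multiplied by $1-v_s$. Since $v_s(1-v_s)=v_s-v_{s+1}$, the weights telescope:

$$
v_{s_0}+\sum_{s=1}^{s_0-1}(v_s-v_{s+1})=v_1\le1,
$$

$$
s_0v_{s_0}+\sum_{s=1}^{s_0-1}s\,(v_s-v_{s+1})=\sum_{s=1}^{s_0}v_s\ge s_0-2\tau x+2q .
$$

The last step uses $v_s\ge1-q2^s$. We also have $y_s\le\kappa x\le1$ at every level. By Lemma 4, the yield $R$ per frame satisfies

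$$
R/\tau\ge(1-q)(s_0-2\tau x+2q)-g_2(\kappa x)-\tfrac43\kappa x .
$$

We use three elementary bounds.

- $2\tau x-2q\le2(1-\kappa)x$, because $\tau=q+(1-q)(1-\kappa)$ and $x\le1$.
- $qs_0\le q\log_2(1/q)\le\tfrac38$.
- $g_2(y)\le2y+\log_2\tfrac43$, which is the tangent to $g_2$ at $y=\tfrac13$.

With $s_0=\log_2(\tau/q)+\log_2x$, they give

$$
R/\tau\ge\log_2\frac\tau q+\log_2x-2x-\tfrac43\kappa x-\tfrac38-\log_2\tfrac43 .\tag{8}
$$

On the other hand, $\ln\kappa\le\kappa-1$ and $(1-\tau)(1-\kappa)=\kappa(\tau-q)\ge\tfrac78\kappa\tau$. Hence

$$
U/\tau=\log_2\frac\tau q+\frac{1-\tau}{\tau}\log_2\kappa\le\log_2\frac\tau q-\tfrac54\kappa .\tag{9}
$$

The convex function $2x-\log_2x$ equals $2$ at both ends of $[\tfrac12,1]$. Subtracting (8) from (9) therefore gives

$$
\frac{U-R}{\tau}\le2+\kappa\big(\tfrac43x-\tfrac54\big)+\tfrac38+\log_2\tfrac43
\le2+\tfrac1{12}+\tfrac38+\log_2\tfrac43<3 .
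$$

The theorem follows from (4). ∎

*Remark 3.* The distillation arguments and Lemma 3 use only $0<q<1$ and $0<\tau\le1$. They thus cover every phase-insensitive Gaussian channel with nonzero output noise, including amplifiers and additive noise. Let $Q_{\mathcal O}(N)$ be the ordinary, non-covert, assisted capacity at $N$ input photons per mode. The frame construction and Lemma 3 give

$$
N(1+N)^{-K-1}E_{\mathcal O}(\rho_K)\le Q_{\mathcal O}(N)\le Nc_{\rm ent}.
$$

As $N\to0$, it follows that $Q_{\rm SEP}(N)/N\to c_{\rm ent}$ and $\liminf Q_{\rm LOCC}(N)/N\ge c_{\rm ent}-3\tau\ln2$.

## V. Performance Analysis

Table I lists bits or ebits per transmitted photon. Multiplying an entry by $c_{\rm cov}\sqrt{n\delta}$ gives the covert total to leading order.

**Table I. Yields per transmitted photon**

| $\eta$ | $\bar n_{\rm B}$ | Classical (bits) | SEP, exact (ebits) | LOCC, at least (ebits) |
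|---|---|---|---|---|
| 0.95 | $10^{-6}$ | 23.04 | 22.75 | 19.90 |
| 0.5 | $10^{-6}$ | 10.47 | 9.47 | 7.96 |
| 0.01 | $10^{-6}$ | 0.199 | 0.119 | 0.088 |
| 0.5 | $10^{-3}$ | 5.48 | 4.48 | 2.98 |
| 0.5 | 2 | 0.50 | 0 | 0 |

At fixed $\eta$, $c_{\rm ent}$ grows as $\eta\ln(1/\bar n_{\rm B})$ when the noise decreases, while the LOCC gap stays bounded. The single- and dual-rail schemes of [1] use no feedback and yield at most $\sqrt2$ in the units of the table. The growth here comes from spreading each photon over about $\tau/q$ modes.

## VI. Conclusion

Covert entanglement generation over the thermal-noise bosonic channel has the single-letter capacity $c_{\rm cov}c_{\rm ent}$ when unobserved separable operations are allowed. PPT operations add nothing, and LOCC loses at most three ebits per received signal photon.

We have not determined $L_{\rm LOCC}$ exactly. Near the entanglement-breaking threshold, Theorem 2 gives only its positivity and an upper bound. Theorem 1 shows that a better converse must use a property of LOCC that separable operations lack. The unassisted capacity also remains open, as does the SEP capacity at a fixed positive photon number per mode.

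## Appendix I: The Arrival Test

*Proof of Lemma 1.* Let $\mathcal F_m$ be the $m$-photon subspace of Bob's $K$ modes. Its dimension is $D_m=\binom{m+K-1}{m}$. Put $C=\sum_j\langle j|\otimes b_j$.

For $m\ge1$, $C$ maps $\mathbb C^K\otimes\mathcal F_m$ to $\mathcal F_{m-1}$. On $\mathcal F_{m-1}$ we have $CC^\dagger=\sum_jb_jb_j^\dagger=(m+K-1)I$. Hence

$$
P_m=\frac{C^\dagger C}{m+K-1}=\frac1{m+K-1}\sum_{j,l}|j\rangle\langle l|\otimes b_j^\dagger b_l
$$

is the projector onto the range of $C^\dagger$ in $\mathbb C^K\otimes\mathcal F_m$.

Let $m_0=\lfloor(K-1)q'/(1-q')\rfloor$. Bob measures his total photon number and replaces his state by the vacuum if the result exceeds $m_0$. This defines $\rho_K'$. Let $P=\bigoplus_{m=1}^{m_0}P_m$, extended by zero on the vacuum sector.

(a) For $m\le m_0$,

$$
\operatorname{tr}_AP_m=\frac{m}{m+K-1}\,I\le q'I .
$$

(b) For a unit vector $u\in\mathbb C^K$, let $|u^m\rangle=(\sum_ju_jb_j^\dagger)^m|0\rangle/\sqrt{m!}$. With $du$ the uniform probability measure, Schur's lemma gives $D_m\int|u^m\rangle\langle u^m|\,du=I$. Consider

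$$
Q_m=D_m\int|\bar u\rangle\langle\bar u|\otimes|u^m\rangle\langle u^m|\,du .
$$

For $m=1$ this is the covariant test of [21]. The operator $Q_m$ is separable. So is $I-Q_m$, which is obtained by replacing $|\bar u\rangle\langle\bar u|$ with $I-|\bar u\rangle\langle\bar u|$.

Since $b_l|u^{m+1}\rangle=\sqrt{m+1}\,u_l|u^m\rangle$, we find

$$
\langle j|Q_m|l\rangle=\frac{D_m}{(m+1)D_{m+1}}\,b_lb_j^\dagger=\frac{\delta_{jl}+b_j^\dagger b_l}{m+K}.
$$

Thus $Q_m=P_m+(I-P_m)/(m+K)$. It follows that $I-P_m$, a positive multiple of $I-Q_m$, is separable. So is

$$
P_m+\tfrac1K(I-P_m)=Q_m+\big(\tfrac1K-\tfrac1{m+K}\big)(I-P_m).
$$

On the vacuum sector, $F_0$ and $F_1$ are positive multiples of the identity. Summing over Bob's sectors proves (b).

(c) By (3), $\omega_K=\frac{1-q}{K}C^\dagger\theta^{\otimes K}C$, so $\omega_K$ is supported on the range of $C^\dagger$. Hence $p_K\ge\tau\Pr_{\omega_K}[m\le m_0]$.

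Under $\omega_K$, Bob's count is distributed as one plus the sum of $K+1$ independent geometric variables with mean $q/(1-q)$. Since $m_0/K\to q'/(1-q')>q/(1-q)$, the probability tends to one. ∎

## Appendix II: A Separable Extraction Map

*Proof of Lemma 2.* The construction is a Gaussian version of the filtering and twirling in [22]. First let $X=|\xi\rangle\langle\xi|$. Write

$$
\langle\xi|=\langle\Omega|(I\otimes V),
$$

where $|\Omega\rangle=\sum_j|jj\rangle\in\mathcal H_A\otimes\mathcal H_A$ and $V:\mathcal H_B\to\mathcal H_A$. Then $\operatorname{tr}_AX=V^\dagger V$.

Let $Z$ be an $M\times\dim\mathcal H_A$ matrix of independent standard complex Gaussian entries. The two Wick pairings give, for every operator $H$,

$$
\mathbb E\big[(Z\otimes\bar Z)H(Z\otimes\bar Z)^\dagger\big]=\langle\Omega|H|\Omega\rangle\,M\Phi_M+\operatorname{tr}(H)\,M^2\pi_M .
$$

Take $H=(I\otimes V)\rho(I\otimes V)^\dagger$ and divide by $M$. This shows that

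$$
\rho\longmapsto\operatorname{tr}(X\rho)\,\Phi_M+M\operatorname{tr}\big[(I\otimes\operatorname{tr}_AX)\rho\big]\,\pi_M
$$

is an average of maps with product Kraus operators $M^{-1/2}Z\otimes\bar ZV$. The displayed map is linear in $X$, so it is separable for every $X\ge0$.

Adding the separable map $\rho\mapsto M\operatorname{tr}[(I\otimes(\kappa I-\operatorname{tr}_AX))\rho]\,\pi_M$ proves the lemma. ∎

## Appendix III: Entanglement per Photon

*Proof of Lemma 3.* We use replicas and photon-number dephasing as in [7], [9], and comparison with an entanglement-breaking channel as in [11].

A PPT state has overlap at most $1/M$ with $\Phi_M$ [15]. A measure-and-prepare channel from Alice to Bob preserves the PPT property. These two facts settle the case $\tau\le q$. Assume now that $\tau>q$ and $N_{\rm tot}<\infty$.

**One round.** Let $\rho$ and $\sigma$ be states of $r$ input modes and both memories. Suppose that $\sigma$ is PPT, and that the input modes of $\rho$ hold $\bar k$ photons on average. We claim that there is a state $\sigma'$, PPT across the cut after transmission, with

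$$
D\big(\mathcal E^{\otimes r}(\rho)\,\big\|\,\sigma'\big)\le D(\rho\|\sigma)+\bar k\,d(\tau\|q)+g(\bar k).\tag{10}
$$

Let $\Delta$ dephase the total photon number of the $r$ modes. It commutes with loss. Put

$$
\omega=\mathcal L_\tau^{\otimes r}(\rho),\qquad \omega'=\mathcal L_q^{\otimes r}(\Delta\sigma),\qquad \sigma'=\mathcal A_q^{\otimes r}(\omega').
$$

The state $\sigma'$ is PPT, because $\Delta$ is local and $\mathcal A_q\circ\mathcal L_q$ is measure-and-prepare.

Since $\Delta\omega'=\omega'$, the chain rule for a conditional expectation [23] gives

$$
D(\omega\|\omega')=D(\omega\|\Delta\omega)+D(\Delta\omega\|\omega').
$$

Replacing $\omega$ by a purification can only increase the first term. For a pure state that term is the entropy of the photon count, which is at most $g(\bar k)$.

For the second term, consider inputs with exactly $k$ photons. On them, the Kraus operators of $\mathcal L_\tau^{\otimes r}$ that leave $j$ photons are

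$$
\tau^{j/2}(1-\tau)^{(k-j)/2}\prod_{i=1}^r\frac{a_i^{l_i}}{\sqrt{l_i!}},\qquad \sum_il_i=k-j .
$$

Loss is therefore a ${\rm Binomial}(k,\tau)$ mixture of channels $\mathcal T_{k\to j}$ that do not depend on $\tau$.

Record $k$ and $j$ in classical registers in both $\Delta\omega$ and $\omega'$. The two binomial laws have relative entropy $k\,d(\tau\|q)$. Data processing then gives

$$
D(\Delta\omega\|\omega')\le D(\Delta\rho\|\Delta\sigma)+\bar k\,d(\tau\|q)\le D(\rho\|\sigma)+\bar k\,d(\tau\|q).
$$

Applying $\mathcal A_q^{\otimes r}$ to $\omega$ and $\omega'$ proves (10).

**The whole protocol.** Run $r$ independent copies of the protocol, and let $N_i$ be the mean input photon number at use $i$. The initial state is PPT and serves as its own comparison state. Apply (10) at each channel use, and apply each assisting operation to both states. We obtain a PPT state $\sigma$ with

$$
D(\zeta^{\otimes r}\|\sigma)\le r\,c_{\rm ent}N_{\rm tot}+\sum_{i=1}^ng(rN_i).
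$$

Now measure $\{\Phi_M,I-\Phi_M\}$ on every copy. Under $\zeta^{\otimes r}$, the tests succeed independently with probability at least $1-\epsilon$. Under $\sigma$, any given pattern with $t$ successes has probability at most $M^{-t}$. Hence

$$
D(\zeta^{\otimes r}\|\sigma)\ge r\big[(1-\epsilon)\ln M-\ln2\big].
$$

Divide by $r$ and let $r\to\infty$ with $n$ fixed. ∎

## Appendix IV: Breeding One Qubit at a Time

*Proof of Lemma 4.* Entropies in this appendix are in bits. The state consists of $s$ Bell pairs with random labels $e_1,\dots,e_s\in\mathbb F_2^2$. With probability $1/(1+y)$ all labels are zero, and otherwise they are independent and uniform. Let $V$ indicate which case occurs.

The first pair has fidelity $(1+y/4)/(1+y)>1/2$. Recurrence followed by hashing therefore gives a positive rate [17], [18].

The breeding protocol [17] acts on $r$ Bell pairs whose labels are i.i.d. with entropy $H$. It consumes $r(H+o(1))$ ebits and, with probability tending to one, reveals all the labels without changing them. Local corrections then turn all $r$ pairs into ebits.

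Apply breeding to the first pair of every copy. Keep the copies with $e_1=0$, apply breeding to their second pairs, and continue in this way. Let $J$ be the number of pairs processed in a copy, and let $\mathbf e=(e_1,\dots,e_J)$. By the chain rule, the net yield per copy is $\mathbb EJ-H(\mathbf e)$.

Put $J_0=\sum_{i=0}^{s-1}4^{-i}\le\tfrac43$. Then

$$
\mathbb EJ=\frac{s+yJ_0}{1+y},\qquad 
H(\mathbf e)\le H(V)+H(\mathbf e|V)=\frac{g_2(y)+2yJ_0}{1+y}.
$$

The difference is at least the claimed rate.

It remains to remove the borrowed ebits when this rate is positive. A batch of $r$ copies borrows $O(r)$ ebits and returns more than it borrows. The first loan can be distilled from $O(r)$ further copies at the positive rate above. Run $t$ batches in succession, and let $r\to\infty$ and then $t\to\infty$. The cost of the loan per copy vanishes. ∎
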